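\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tA}{\overline{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qd}{\hfill$\blacksquare$}

\title{Exact Diffusion Beyond Local Balance:\\ The Eccentricity of a Combination Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact diffusion is known to converge for locally balanced combination policies and to diverge for some unbalanced ones. This work locates the boundary between the two behaviors. To every primitive left-stochastic policy, directed or not, we attach an \emph{eccentricity}, defined by a conic that encloses the numerical range of its fundamental matrix. Consider costs whose local gradient steps contract about the solution by a factor $\rho<1$, a standard one-point relaxation of smoothness and strong convexity. On this class, exact diffusion always converges if and only if the eccentricity is at most one, and it always retains the centralized rate $\rho$ if and only if the eccentricity is at most $\rho$. For smooth convex costs with a strongly convex sum, eccentricity below one gives linear convergence whenever each step-size is less than two over the local Lipschitz constant. For normal policies, eccentricity above one gives a quadratic problem on which every step-size fails. The criterion admits arbitrarily large rings without any two-way link, and it excludes the exponential graphs on $2^n\ge16$ agents. Finally, a policy remains usable under all choices of the agents' self-weights if and only if it is locally balanced.
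\end{abstract}

\section{Introduction and Motivation}

Consider $N\ge2$ agents that exchange vectors over a fixed, strongly connected network in order to compute
\begin{equation}\label{problem}
w^\star=\arg\min_{w\in\RR^M}\ \cJ(w),\qquad \cJ(w)=\sum_{k=1}^N q_kJ_k(w),
\end{equation}
where $q_k>0$ and only agent $k$ knows $J_k$. The exact diffusion strategy of Yuan, Ying, Zhao, and Sayed \cite{part1,part2} solves \eqref{problem} with constant step-sizes and one transmitted vector per agent and iteration. Its analysis requires the left-stochastic combination matrix to be \emph{locally balanced}, that is, to describe a reversible Markov chain. In particular, every link must work in both directions. Section~V of \cite{part1} exhibits one unbalanced matrix for which the strategy diverges at every step-size, and another for which it converges. It gives no criterion for the policies beyond the balanced class.

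Later work has sharpened the theory for symmetric matrices. There, exact diffusion coincides with the smooth case of NIDS \cite{nids} and the deterministic case of D$^2$ \cite{d2}. Li and Yan \cite{liyan} prove linear convergence for all step-sizes below $2/\delta$, where $\delta$ is the Lipschitz constant of the gradients, provided that the eigenvalues of the matrix in the combination step exceed $-1/3$; see also \cite{suda}. This independence of the step-size from the network is a main attraction of the method. The proofs rely on square roots or orthogonal eigenbases of symmetric matrices.

For directed networks, the usual course is to change the algorithm. Gradient tracking \cite{diging,pushpull} transmits two vectors, and its step-size guarantees depend on the network. Passivity-based designs \cite{ifp} use gains that depend on the strong convexity constants. The results closest to ours are those of \cite{svl,vsl}, which treat doubly stochastic, possibly directed and time-varying, matrices under a one-point condition on the gradients. The semidefinite program in \cite{svl} certifies rates for several methods, including exact diffusion, from a bound $\sigma$ on the second singular value. The method in \cite{vsl} is tuned to the costs and retains the centralized rate once $\sigma$ is made small enough. These conditions are sufficient, and they see the network only through $\sigma$. For a different, continuous-time algorithm, a necessary condition on the Laplacian eigenvalues appears in \cite{gc}.

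These considerations lead to two questions. Exactly which policies allow unmodified exact diffusion to keep the step-size range, or even the rate, of gradient descent? And if local balance is not the answer, what does local balance characterize?

\subsection{Contributions}

First, we show that a single number $\cE$, the eccentricity of the policy, answers the first question for the $\rho$-contractive costs considered in \cite{vsl}. Exact diffusion always converges on these costs if and only if $\cE\le1$, and it always has rate $\rho$ if and only if $\cE\le\rho$ (Theorem~\ref{th-main}). The criterion is exact for each individual primitive left-stochastic matrix. Geometrically, it asks that a numerical range lie in a parabola or an ellipse. It cannot be read off the eigenvalues.

Second, we treat smooth convex costs with a strongly convex sum. Here $\cE<1$ yields the full step-size range (Theorem~\ref{th-conv}), which extends the range of \cite{liyan} from symmetric stochastic matrices to directed networks. For normal policies, such as circulant ones, there is a strong converse: if $\cE>1$, some quadratic problem admits no convergent step-size (Corollary~\ref{co-normal}). With the usual choice $\tA=(I+A)/2$, no test based on $\sigma$ alone can go beyond $\sigma=(\sqrt5-2)^{1/2}\approx0.486$. Our criterion reaches this value, and it also certifies one-way rings with $\sigma\to1$.

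Third, we show that the diverging example of \cite{part1} is not exceptional. \emph{Every} unbalanced policy can be made to diverge at all step-sizes, on a quadratic problem, by increasing the agents' self-weights. No balanced policy can (Theorem~\ref{th-balance}).

Section~\ref{sec-policy} defines the eccentricity and states the main theorem. Sections~\ref{sec-energy} and~\ref{sec-worst} prove sufficiency and necessity. Section~\ref{sec-balance} examines eigenvalues and local balance, and Section~\ref{sec-ex} gives examples.

\emph{Notation:} The imaginary unit is $\jmath$, the all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean norm. A block vector $x$ has one block $x_k\in\CC^M$ per agent, and an $N\times N$ matrix acts on it blockwise. A consensus vector is a block vector whose blocks are all equal.

\section{Exact Diffusion and Combination Policies}\label{sec-policy}

\subsection{Exact Diffusion Strategy}

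Let $\tA=[\overline a_{\ell k}]$ be a primitive left-stochastic matrix. Its Perron vector $p$ has positive entries and satisfies $\tA p=p$ and $\one\tran p=1$. Given $\mu_o>0$, set $\mu_k=q_k\mu_o/p_k$. Starting from arbitrary $w_{k,-1}=\psi_{k,-1}$, exact diffusion performs, for $i\ge0$,
\begin{align}
\psi_{k,i}&=w_{k,i-1}-\mu_k\nabla J_k(w_{k,i-1}),\label{adapt}\\
w_{k,i}&=\sum_{\ell=1}^N\overline a_{\ell k}\,(\psi_{\ell,i}+w_{\ell,i-1}-\psi_{\ell,i-1}).\label{combine}
\end{align}
In \cite{part1}, $\tA=(I+A)/2$ for a primitive left-stochastic $A$. We assume this form only where stated. The policy $\tA$ is locally balanced if $\overline a_{\ell k}p_k=\overline a_{k\ell}p_\ell$ for all $k,\ell$.

\begin{definition}[\sc Problem classes]\label{def-class}
Let $0<\rho<1$. A problem with differentiable costs and minimizer $w^\star$ is \emph{$\rho$-contractive}, for the given step-sizes, if the maps
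\[
T_k(x)=x-\mu_k\big(\nabla J_k(w^\star+x)-\nabla J_k(w^\star)\big)
\]
satisfy
\begin{equation}\label{contract}
\|T_k(x)\|\le\rho\|x\|\qquad\text{for all $x\in\RR^M$ and all $k$.}
\end{equation}
It is \emph{contractive} if this holds for some $\rho<1$. A problem is \emph{standard} if each $J_k$ is convex with a $\delta_k$-Lipschitz gradient and $\cJ$ is strongly convex.
\end{definition}

\noindent\textbf{Remark 1. (Contractive problems)} Condition \eqref{contract} is Assumption~1 of \cite{vsl}, with agent-dependent step-sizes, and is a sector bound of the type used in \cite{svl}. It holds whenever each $J_k$ is $\nu_k$-strongly convex with a $\delta_k$-Lipschitz gradient and $\mu_k<2/\delta_k$. One can then take $\rho\ge\max_k\max\{1-\mu_k\nu_k,\ \mu_k\delta_k-1\}$. Since $\sum_kp_kT_k(x)=x-\mu_o\nabla\cJ(w^\star+x)$, the number $\rho$ is also the worst-case rate of centralized gradient descent, with step-size $\mu_o$, over the class. \qd

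\subsection{Eccentricity of a Policy}

Write $W=\tA\tran$, and introduce the inner product $\langle x,y\rangle_p=\sum_kp_kx_k^*y_k$ with norm $\|\cdot\|_p$. The orthogonal complement of the consensus vectors is
\[
\cS=\Big\{x:\ \sum_kp_kx_k=0\Big\}.
\]
The matrix $W$ fixes the consensus vectors and maps $\cS$ into itself. By primitivity, $I-W$ has range $\cS$ and is invertible on $\cS$. Its inverse $Z$ on $\cS$ is the fundamental matrix of the policy. Define
\begin{equation}\label{forms}
D(x)=\|x\|_p^2-\|Wx\|_p^2,\qquad B(x,y)=2\langle (I-W)x,\,Wy\rangle_p.
\end{equation}
Jensen's inequality gives $D\ge0$. Neither form changes when a consensus vector is added to an argument.

\begin{definition}[\sc Eccentricity]
The eccentricity of $\tA$ is the smallest $\cE\ge0$ such that
\begin{equation}\label{ecc}
|B(f,f)|\le\cE\,D(f)\qquad\text{for all } f\in\CC^N.
\end{equation}
If no such number exists, we set $\cE=\infty$.
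\end{definition}

Summing over coordinates extends \eqref{ecc} to block vectors. We can now state the main result.

\begin{theorem}[\sc Exact boundary]\label{th-main}
Fix a primitive left-stochastic $\tA$, the weights $q_k$, and $\mu_o>0$.
\begin{enumerate}
\item[(a)] Exact diffusion converges to $w^\star$ on every contractive problem, in every dimension and from every initial point, if and only if $\cE\le1$.
\item[(b)] Let $0<\rho<1$. It satisfies $\max_k\|w_{k,i}-w^\star\|=O(\rho^i)$ on every $\rho$-contractive problem, in every dimension and from every initial point, if and only if $\cE\le\rho$.
\end{enumerate}
Both equivalences remain true if attention is restricted to those problems in the class that have $M=4$ and strongly convex costs with Lipschitz gradients.
\end{theorem}

\subsection{Useful Properties}

The first property explains the name. Let
\[
\cR=\{\langle y,WZy\rangle_p:\ y\in\cS\subset\CC^N,\ \|y\|_p=1\}
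\]
be the numerical range of $WZ=Z-I$.

\begin{lemma}[\sc Conic form]\label{le-conic}
For $r\ge0$, we have $\cE\le r$ if and only if
\begin{equation}\label{conic}
|\zeta|\le r\big(\re\zeta+\tfrac12\big)\qquad\text{for all }\zeta\in\cR.
\end{equation}
In particular, $\cE\le1$ if and only if $\cR$ lies in the parabolic region $(\im\zeta)^2\le\re\zeta+\frac14$. If $\cE<\infty$, then $D$ is positive definite on $\cS$.
\end{lemma}
\begin{proof}
Let $f=Zy$ with $\|y\|_p=1$, and let $\zeta=\langle y,Wf\rangle_p$. Since $f=y+Wf$, we have $B(f,f)=2\zeta$ and $D(f)=1+2\re\zeta$. This proves \eqref{conic}. If $D(f)=0$, then $\zeta\ne0$, so $\cE=\infty$.
\end{proof}

The region \eqref{conic} is bounded by the conic with focus $0$, directrix $\re\zeta=-\frac12$, and eccentricity $r$. Testing \eqref{ecc} on eigenvectors only leads to the \emph{spectral eccentricity}
\begin{equation}\label{specc}
\cE_s=\max_{\lambda\ne1}\ \cE(\lambda),\qquad \cE(\lambda)=\frac{2|\lambda|\,|1-\lambda|}{1-|\lambda|^2},
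\end{equation}
where $\lambda$ runs over the eigenvalues of $\tA$. We call the policy \emph{normal} if $W$ is normal with respect to $\langle\cdot,\cdot\rangle_p$. Circulant policies are normal. So are balanced policies, for which $W$ is self-adjoint.

\begin{lemma}[\sc Normal policies]\label{le-normal}
It holds that $\cE_s\le\cE$, with equality for normal policies. A balanced policy has $\cE<1$ if and only if all its eigenvalues exceed $-1/3$.
\end{lemma}
\begin{proof}
A unit eigenvector $f$ gives $B(f,f)=2(1-\bar\lambda)\lambda$ and $D(f)=1-|\lambda|^2$, so $\cE_s\le\cE$. For a normal policy, both forms are diagonal in an orthonormal eigenbasis, and the triangle inequality gives $\cE\le\cE_s$. For real $\lambda$ we have $\cE(\lambda)=2|\lambda|/(1+\lambda)$, which yields the last claim.
\end{proof}

The threshold $-1/3$ of \cite{d2,liyan} thus corresponds to the vertex of the parabola. The next property is an instance of the Schur--Cohn test.

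\begin{lemma}[\sc Location of roots]\label{le-roots}
Let $|\lambda|<1$. If $\cE(\lambda)<1$, both roots of $z^2-2\lambda z+\lambda$ have modulus less than one. If $\cE(\lambda)>1$, some root has modulus greater than one.
\end{lemma}
\begin{proof}
Let the roots $z_1,z_2$ have moduli $r_1\ge r_2$. From $z_1+z_2=2\lambda$ and $z_1z_2=\lambda$ we get $r_2<1$ and
\[
2\lambda(1-\bar\lambda)=z_1(1-r_2^2)+z_2(1-r_1^2).
\]
The modulus of the right-hand side is at most $(r_1+r_2)(1-r_1r_2)$ if $r_1\le1$, and at least this number if $r_1\ge1$. Also, $r_1+r_2-(1+r_1r_2)=(r_1-1)(1-r_2)$. Hence $r_1\le1$ implies $\cE(\lambda)\le1$, and $r_1\ge1$ implies $\cE(\lambda)\ge1$.
\end{proof}

\section{Energy Formulation of Exact Diffusion}\label{sec-energy}

Without local balance, the square root used in \cite{part1} to form a Lagrangian is unavailable. We replace it by an identity that holds for every policy.

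\subsection{Energy Identity}

For $i\ge-1$, introduce
\[
b_k=\mu_k\nabla J_k(w^\star),\qquad x_{k,i}=w_{k,i}-w^\star,\qquad u_{k,i}=\psi_{k,i}-w^\star+b_k,
\]
and collect these into block vectors $b$, $x_i$, and $u_i$. Optimality of $w^\star$ gives $b\in\cS$. Recursions \eqref{adapt}--\eqref{combine} become
\begin{align}
u_{k,i}&=T_k(x_{k,i-1}),\label{err1}\\
x_i&=W(u_i+x_{i-1}-u_{i-1}),\label{err2}
\end{align}
for $i\ge0$, with $u_{-1}=x_{-1}+b$.

\begin{lemma}[\sc Energy identity]\label{le-energy}
The vector $y_i=u_i-x_i$ lies in $\cS$ for all $i\ge-1$. Let $s_i=Zy_i$. For $i\ge0$ there is a consensus vector $c_i$ such that
\begin{equation}\label{param}
x_i=c_i+W(s_i-s_{i-1}),\qquad u_i=c_i+s_i-Ws_{i-1},
\end{equation}
and consequently
\begin{equation}\label{energy}
\|x_i\|_p^2-\|u_i\|_p^2=B(s_i,s_{i-1})-D(s_i).
\end{equation}
Conversely, for any $s_i\in\cS$ and consensus vectors $c_i$, $i\in\mathbb Z$, the sequences \eqref{param} satisfy \eqref{err2} and $u_i-x_i\in\cS$.
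\end{lemma}
\begin{proof}
Let $\phi_i=u_i-y_{i-1}$. Then $x_i=W\phi_i$ and $y_i=y_{i-1}+(I-W)\phi_i$. Since $y_{-1}=b$, every $y_i$ lies in $\cS$. Moreover, $I-W$ annihilates $c_i=\phi_i-(s_i-s_{i-1})$, so $c_i$ is a consensus vector. Now \eqref{param} follows from $x_i=W\phi_i$ and $u_i=x_i+(I-W)s_i$. Since $c_i\perp\cS$, expanding the two squared norms gives \eqref{energy}.

Conversely, \eqref{param} gives $u_i-x_i=(I-W)s_i$. Therefore $u_i+x_{i-1}-u_{i-1}=c_i+s_i-s_{i-1}$, which $W$ maps to $x_i$.
\end{proof}

\subsection{Convergence}

The right-hand side of \eqref{energy} need not be negative at each iteration, but the eccentricity controls its weighted sums. The use of exponential weights with Parseval's relation is standard in robust control; see \cite{lrp} for its role in optimization.

\begin{theorem}[\sc Sufficiency]\label{th-conv}
Let $\tA$ be primitive and left-stochastic.
\begin{enumerate}
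\item[(a)] If the problem is $\rho$-contractive and $\cE<\infty$, then
\[
\|x_i\|_p^2\le\max\{\rho,\cE\}^{2(i+1)}\big(\|x_{-1}\|_p^2+D(Zb)\big),\qquad i\ge0.
\]
\item[(b)] If the problem is contractive and $\cE\le1$, then $x_i\to0$ linearly.
\item[(c)] If the problem is standard, $\mu_k<2/\delta_k$ for all $k$, and $\cE<1$, then $x_i\to0$ linearly.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\{v_i\}$ be a finitely supported sequence of real block vectors, and let $\hat v(\theta)=\sum_iv_ie^{-\jmath i\theta}$. Parseval's relation and \eqref{ecc} give
\[
\sum_iB(v_i,v_{i-1})=\frac1{2\pi}\int_0^{2\pi}e^{-\jmath\theta}B(\hat v,\hat v)\,d\theta
\le\frac{\cE}{2\pi}\int_0^{2\pi}D(\hat v)\,d\theta=\cE\sum_iD(v_i).
\]
Take $r>0$ with $r\ge\cE$. Put $v_i=r^{-(i+1)}s_i$ for $-1\le i\le n$, and $v_i=0$ otherwise. By \eqref{energy},
\begin{align}
\sum_{i=0}^nr^{-2(i+1)}\big(\|x_i\|_p^2-\|u_i\|_p^2\big)
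&=\frac1r\sum_{i=0}^nB(v_i,v_{i-1})-\sum_{i=0}^nD(v_i)\nonumber\\
&\le D(s_{-1})-\Big(1-\frac{\cE}{r}\Big)\sum_{i=0}^nD(v_i).\label{summed}
\end{align}
For (a), let $r=\max\{\rho,\cE\}$. Since $\|u_i\|_p\le r\|x_{i-1}\|_p$, the left-hand side is at least $r^{-2(n+1)}\|x_n\|_p^2-\|x_{-1}\|_p^2$. This proves (a).

For (b) and (c), let $V_i=\|x_i\|_p^2+\|y_i\|_p^2$. Below, $C$ denotes constants that do not depend on time. It suffices to prove
\begin{equation}\label{tail}
\sum_{i\ge m}V_i\le CV_m\qquad\text{for all }m\ge-1,
\end{equation}
because these tail sums then shrink by the factor $1-1/C$ at each step. Apply the argument for \eqref{summed} with $r=1$, starting at time $m$ instead of $-1$. Regrouping and letting $n\to\infty$, we obtain
\begin{equation}\label{dissip}
\sum_{i\ge m}\big(\|x_i\|_p^2-\|u_{i+1}\|_p^2\big)+(1-\cE)\sum_{i>m}D(s_i)\le\|x_m\|_p^2+D(s_m)\le CV_m.
\end{equation}
In case (b), each term of the first sum is at least $(1-\rho^2)\|x_i\|_p^2$. Also $\|y_i\|_p\le\|x_{i-1}\|_p+\|x_i\|_p$ for $i>m$. This gives \eqref{tail}.

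In case (c), let $g_i=x_i-u_{i+1}$. Co-coercivity of $\nabla J_k$ gives $x_{k,i}\tran g_{k,i}\ge\|g_{k,i}\|^2/(\mu_k\delta_k)$. Each term of the first sum in \eqref{dissip} is therefore at least $\min_k\{2/(\mu_k\delta_k)-1\}\,\|g_i\|_p^2$. Since $D$ is positive definite on $\cS$, we get
\[
\sum_{i\ge m}\big(\|g_i\|_p^2+\|s_i\|_p^2\big)\le CV_m.
\]
By \eqref{param}, the same type of bound holds for $\sum_{i>m}(\|x_i-c_i\|_p^2+\|y_i\|_p^2)$. Finally, let $\bar x_i=\sum_kp_kx_{k,i}$, which is the common block of $c_i$. Lipschitz continuity gives
\begin{equation}\label{avg}
\Big\|\sum_kp_kg_{k,i}-\mu_o\nabla\cJ(w^\star+\bar x_i)\Big\|\le C\mu_o\|x_i-c_i\|_p.
\end{equation}
Strong convexity of $\cJ$ then yields $\|\bar x_i\|\le C(\|g_i\|_p+\|x_i-c_i\|_p)$, and \eqref{tail} follows.
\end{proof}

\section{Construction of Worst-Case Costs}\label{sec-worst}

The proof above used only the $p$-weighted sum of the $N$ inequalities \eqref{contract}, squared. Such aggregation normally loses information: in structured small-gain theory, an exact condition requires optimizing over all diagonal weights \cite{shamma}. We show that nothing is lost here. A large, nearly common component in two extra coordinates spreads any violation of \eqref{ecc} evenly over the agents. (Optimality of the Perron weights for a different quantity, the phase of a Laplacian, appears in \cite{phase}.)

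The resulting trajectory must also be generated by fixed convex costs. For this we rotate the extra component by almost half a turn per iteration, and use the following lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}[\sc Convex interpolation]\label{le-interp}
Let $0<\rho<1$, and let $x_m,x_m'\in\RR^M$ satisfy $\|x_m'\|<\rho\|x_m\|$ for $m=1,\dots,n$. Put
\[
d_m=x_m-x_m'/\rho,\qquad \xi_m=d_m\big/\sqrt{2d_m\tran x_m}.
\]
Suppose that
\begin{equation}\label{separate}
\xi_m\tran x_m>\xi_\ell\tran x_m\qquad\text{for all }\ell\ne m.
\end{equation}
Then there is a strongly convex $F:\RR^M\to\RR$ with Lipschitz gradient such that the map $T(x)=x-\nabla F(x)$ satisfies $\|T(x)\|\le\rho\|x\|$ for all $x$, and $T(\tau x_m)=\tau x_m'$ for all $m$ and all $\tau>0$.
\end{lemma}

\begin{theorem}[\sc Necessity]\label{th-nec}
Let $0<r_0\le1$ and $r_0<\cE$. There exist $\rho$ and $r$ with $0<\rho<r_0<r$, a $\rho$-contractive problem on $\RR^4$ whose costs are strongly convex with Lipschitz gradients, and an initial point, such that
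\[
\|w_{k,i}-w^\star\|=r^{i+1}\|w_{k,-1}-w^\star\|\ne0\qquad\text{for all $k$ and all $i\ge0$.}
\]
\end{theorem}
\begin{proof}
\emph{Step 1 (A violation on average).} Choose $f\in\cS\subset\CC^N$ with $|B(f,f)|>r_0D(f)$. Roots of unity of odd order are dense in the unit circle. Hence there are an odd $n\ge3$ and a multiple $\theta$ of $2\pi/n$ such that $z_0=r_0e^{\jmath\theta}$ satisfies
\[
\Delta=\re\big(z_0^{-1}B(f,f)\big)-D(f)>0.
\]
Define $h\in\RR^N$ by
\[
h_k=\big|(f-z_0^{-1}Wf)_k\big|^2-\big|(Wf-z_0^{-1}Wf)_k\big|^2.
\]
Expanding the squares shows that $\sum_kp_kh_k=-\Delta$. Thus $h+\Delta\one\in\cS$, and the real vector $v=-\frac12Z(h+\Delta\one)$ satisfies
\begin{equation}\label{poisson}
h+2(I-W)v=-\Delta\one.
\end{equation}

\emph{Step 2 (A violation at every agent).} Identify $\RR^4$ with $\CC^2$, and set $\alpha=\pi-\pi/n$. Since $n$ is odd, $e^{\jmath\alpha}$ is a primitive $n$th root of unity. For parameters $r,t>0$, put $z=re^{\jmath\theta}$, $\eta=re^{\jmath\alpha}$, and
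\[
s_i=\big(z^if,\ \eta^iv/t\big),\qquad c_i=\big(0,\ t\eta^i\one\big),\qquad i\in\mathbb Z.
\]
The sequences \eqref{param} are then
\begin{align}
x_i&=\Big(z^i(Wf-z^{-1}Wf),\ \ \eta^i\big[t\one+(Wv-\eta^{-1}Wv)/t\big]\Big),\label{xi}\\
u_i&=\Big(z^i(f-z^{-1}Wf),\ \ \eta^i\big[t\one+(v-\eta^{-1}Wv)/t\big]\Big).\label{ui}
\end{align}
They satisfy \eqref{err2} by Lemma~\ref{le-energy}. The norm of every block is proportional to $r^i$, and replacing $i$ by $i+n$ multiplies both vectors by $r^n$. For large $t$ and $r$ near $r_0$, the ratio
\[
\rho_k(r,t)=\frac{\|u_{k,i+1}\|}{\|x_{k,i}\|}=r\,\frac{\|u_{k,0}\|}{\|x_{k,0}\|}
\]
is well defined, continuous, and independent of $i$. It tends to $r$ as $t\to\infty$, uniformly for $r$ near $r_0$. At $r=r_0$, relations \eqref{poisson}--\eqref{ui} give, for every $k$,
\[
\|u_{k,0}\|^2-\|x_{k,0}\|^2=h_k+2\big((I-W)v\big)_k+O(t^{-2})=-\Delta+O(t^{-2}).
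\]
Thus $\max_k\rho_k(r_0,t)<r_0$ for all large $t$. For each such $t$, continuity allows us to choose $r\in(r_0,r_0+1/t)$ and $\rho$ with
\[
\max_k\rho_k(r,t)<\rho<r_0.
\]
With these choices, both $r$ and $\rho$ tend to $r_0$ as $t\to\infty$.

\emph{Step 3 (Convex costs).} Fix $k$, and consider Lemma~\ref{le-interp} for the pairs $(x_{k,m},u_{k,m+1})$, $m=1,\dots,n$. As $t\to\infty$,
\[
\frac{x_{k,m}}{tr^m}\to\big(0,\,e^{\jmath m\alpha}\big),\qquad
\frac{d_m}{tr^m}\to\big(0,\,e^{\jmath m\alpha}(1-e^{\jmath\alpha})\big).
\]
Since $1-e^{\jmath\alpha}=2\cos(\frac{\pi}{2n})e^{-\jmath\pi/(2n)}$, it follows that $\xi_m\to(0,e^{\jmath(m\alpha-\pi/(2n))})$ and
\[
\frac{\xi_\ell\tran x_{k,m}}{tr^m}\to\cos\Big((\ell-m)\alpha-\frac{\pi}{2n}\Big).
\]
For $\ell=m$, the limit is $\cos(\frac{\pi}{2n})$. For $\ell\ne m$, the angle $(\ell-m)\alpha$ is a multiple of $2\pi/n$ that is nonzero modulo $2\pi$, so the limit is at most $\cos(\frac{3\pi}{2n})$. Hence \eqref{separate} holds at every agent for large $t$.

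Fix such a $t$, and let $F_k$ be the function given by the lemma. Because a shift by $n$ only rescales the sequences,
\begin{equation}\label{match}
x_{k,i}-\nabla F_k(x_{k,i})=u_{k,i+1}\qquad\text{for all }i\in\mathbb Z.
\end{equation}
Set $b=u_{-1}-x_{-1}\in\cS$ and $J_k(w)=(F_k(w)+b_k\tran w)/\mu_k$. Since $\nabla F_k(0)=0$, we have $\mu_k\nabla J_k(0)=b_k$ and $\nabla\cJ(0)=\mu_o^{-1}\sum_kp_kb_k=0$. Therefore $w^\star=0$ and $T_k(x)=x-\nabla F_k(x)$, so the problem is $\rho$-contractive. By \eqref{match}, the sequences \eqref{xi}--\eqref{ui} satisfy \eqref{err1}, in addition to \eqref{err2} and $u_{-1}=x_{-1}+b$. They are thus the errors of exact diffusion started at $w_{k,-1}=x_{k,-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Sufficiency follows from Theorem~\ref{th-conv}(a) and (b). If $\cE>1$, Theorem~\ref{th-nec} with $r_0=1$ gives a contractive problem with exponentially growing errors. If $\cE>\rho$, the same theorem with $r_0=\rho$ gives a $\rho$-contractive problem whose errors are proportional to $r^i$ for some $r>\rho$.
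\end{proof}

\noindent\textbf{Remark 2. (Scope of the converse)} The costs in Theorem~\ref{th-nec} satisfy \eqref{contract}, but their global Lipschitz constants may exceed $2/\mu_k$. If the Hessians are allowed to vary with time, they can be kept within the usual bounds. Indeed, $\rho_k$ times a Householder reflection maps $x_{k,i}$ to $u_{k,i+1}$. Hence $u_{k,i+1}=(I-\mu_kH_{k,i})x_{k,i}$ for symmetric matrices with
\[
(1-\rho)I\le\mu_kH_{k,i}\le(1+\rho)I.
\]
The proofs of Theorem~\ref{th-conv}(a) and (b) apply unchanged to all such sequences. The two criteria are therefore also exact for the linear error recursion of \cite[Sec.~V]{part1} under arbitrary Hessian sequences within these bounds. \qd

\section{Role of Eigenvalues and of Local Balance}\label{sec-balance}

\subsection{Small Step-Sizes}

For quadratic costs, the examples in \cite[Sec.~V]{part1} are decided by the eigenvalues of the error recursion. The next statement puts that test in closed form. Apart from the borderline value one, $\cE_s$ determines whether every standard problem has \emph{some} convergent step-size.

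\begin{theorem}[\sc Spectral test]\label{th-spec}
Let $\tA$ be primitive and left-stochastic.
\begin{enumerate}
\item[(a)] If $\cE_s<1$, then on each standard problem exact diffusion converges linearly for all sufficiently small $\mu_o$.
\item[(b)] If $\cE_s>1$, there are strongly convex quadratic costs on $\RR^2$ and an initial point for which the iterates are unbounded for every $\mu_o>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) With $g_i=x_i-u_{i+1}$, we have
\[
x_i=W(x_{i-1}-y_{i-1}-g_{i-1}),\qquad y_i=(I-W)(x_{i-1}-g_{i-1})+Wy_{i-1}.
\]
Up to terms linear in $g_{i-1}$, the vector $\chi_i=(x_i-c_i,y_i)\in\cS\times\cS$ therefore evolves under the matrix
$\left[\begin{smallmatrix}W&-W\\ I-W&W\end{smallmatrix}\right]$.
Triangularizing $W$ on $\cS$ shows that its eigenvalues are the roots of $z^2-2\lambda z+\lambda$, for the eigenvalues $\lambda\ne1$ of $W$. By Lemma~\ref{le-roots}, it contracts some norm $|\cdot|$ by a factor $\kappa<1$.

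Let $\cJ$ be $\nu$-strongly convex. Using $\bar x_i=\bar x_{i-1}-\sum_kp_kg_{k,i-1}$ and \eqref{avg}, we obtain, for small $\mu_o$ and $i\ge1$,
\begin{align*}
\|\bar x_i\|&\le(1-\nu\mu_o)\|\bar x_{i-1}\|+C\mu_o|\chi_{i-1}|,\\
|\chi_i|&\le C\mu_o\|\bar x_{i-1}\|+(\kappa+C\mu_o)|\chi_{i-1}|,
\end{align*}
with $C$ independent of $\mu_o$. Hence $\|\bar x_i\|+\frac{\nu}{2C}|\chi_i|$ decays geometrically when $\mu_o$ is small enough.

(b) Let $\lambda$ be an eigenvalue with $\cE(\lambda)>1$, so that $\lambda\notin\{0,1\}$. By Lemma~\ref{le-roots} and continuity, there is $\epsilon\in(0,\frac12)$ such that
\[
Q_\tau(z)=z^2-\lambda(1+\tau)z+\lambda\tau
\]
has a root of modulus greater than one for every $\tau\in[1-2\epsilon,1]$. Take
\[
J_k(w)=\frac{p_k}{2q_k}\big(\epsilon\,w(1)^2+w(2)^2\big).
\]
Start the second coordinate at $1$ at every agent. It then equals $(1-\mu_o)^{i+1}$, which is unbounded if $\mu_o>2$.

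If $\mu_o\le2$, put $\tau=1-\mu_o\epsilon$. Let $\beta_i$ be the result of applying a left eigenvector of $W$, for the eigenvalue $\lambda$, to the first coordinates of $x_i$. Choose the initial point so that $\beta_{-1}\ne0$. Then $\beta_0=\lambda\tau\beta_{-1}$, and $\beta_i$ obeys the recurrence with characteristic polynomial $Q_\tau$. Since $Q_\tau(\lambda\tau)=\lambda\tau(1-\lambda)\ne0$, the sequence is not a multiple of the powers of a single root. It therefore contains the unstable mode and is unbounded.
\end{proof}

Combining this theorem with Lemma~\ref{le-normal} and Theorem~\ref{th-conv}(c) gives a dichotomy.

\begin{corollary}[\sc All step-sizes or none]\label{co-normal}
Let $\tA$ be a normal policy. If $\cE<1$, exact diffusion converges linearly on every standard problem whenever $\mu_k<2/\delta_k$ for all $k$. If $\cE>1$, it diverges for every $\mu_o>0$ on some strongly convex quadratic problem.
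\end{corollary}

\subsection{What Local Balance Characterizes}

Given a policy $A$, the rule $\tA=(I+A)/2$ makes each agent move halfway from its own estimate toward the combination prescribed by $A$. Suppose that agent $k$ moves only a fraction $\gamma_k\in(0,\frac12]$ of the way. The resulting policy is
\[
\tA_\gamma=I+(A-I)\diag\{\gamma_1,\dots,\gamma_N\}.
\]
It has the same links as $A$, and each agent weights its neighbors in the same proportions. Step-sizes are understood to be set from the Perron vector of $\tA_\gamma$.

\begin{theorem}[\sc Robustness to self-weights]\label{th-balance}
For a primitive left-stochastic $A$, the following are equivalent.
\begin{enumerate}
\item[(a)] $A$ is locally balanced.
\item[(b)] For every $\gamma\in(0,\frac12]^N$, exact diffusion with $\tA_\gamma$ converges linearly on every standard problem whenever $\mu_k<2/\delta_k$ for all $k$.
\item[(c)] For every such $\gamma$ and all strongly convex quadratic costs, there is some $\mu_o>0$ for which it converges from every initial point.
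\item[(d)] For every such $\gamma$, the eigenvalues of $\tA_\gamma$ are real.
\end{enumerate}
\end{theorem}

The main step concentrates the slow dynamics on three agents. That reversibility can be tested on triples of states is familiar from the cyclic identity for hitting times \cite{ctw}, and diagonal rescalings of $3\times3$ kernels are used for a different purpose in \cite{km}.

\begin{proof}
In this proof, $p$ is the Perron vector of $A$.

(a)$\Rightarrow$(b)$\Rightarrow$(c). The policy $\tA_\gamma$ is balanced, with Perron entries proportional to $p_k/\gamma_k$. Its diagonal entries are at least $\frac12$, so its eigenvalues are nonnegative by Gershgorin's theorem. Lemma~\ref{le-normal} and Theorem~\ref{th-conv}(c) give (b), and (c) is immediate.

(c)$\Rightarrow$(d). Suppose that $\tA_\gamma$ has a nonreal eigenvalue $1-\omega$; necessarily $\re\omega>0$. For $0<\tau\le1$, the policy $\tA_{\tau\gamma}$ has the eigenvalue $1-\tau\omega$. By \eqref{specc},
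\[
\lim_{\tau\to0}\cE(1-\tau\omega)=|\omega|/\re\omega>1.
\]
Theorem~\ref{th-spec}(b) then contradicts (c).

(d)$\Rightarrow$(a). Suppose that $A$ is not balanced. Then $L=\diag(p)(I-A\tran)$ is not symmetric. It is irreducible, its off-diagonal entries are nonpositive, and its rows and columns sum to zero. Let $L_0$ be $L$ without its last row and column. This matrix is invertible by the discrete maximum principle. It is not symmetric, because the zero sums determine $L$ from $L_0$. Hence $G=L_0^{-1}$ has entries $G_{k\ell}\ne G_{\ell k}$ for some $k\ne\ell$.

Extend column $k$ of $G$ by a zero in position $N$. Applying $L$ to this vector gives $1$ in position $k$ and zero outside $\{k,N\}$. The maximum principle therefore gives $0\le G_{\ell k}\le G_{kk}$. We can argue in the same way for $L\tran$, and with $k$ and $\ell$ exchanged. Both $G_{k\ell}$ and $G_{\ell k}$ thus lie in $[0,\min\{G_{kk},G_{\ell\ell}\}]$. Since they differ, their mean $g$ satisfies
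\[
0<g<\min\{G_{kk},G_{\ell\ell}\}.
\]

For a probability vector $m\in\RR^N$, let $m'$ consist of its first $N-1$ entries, and let $K(m)=\diag(m')-m'(m')\tran$. First take $m$ supported on $\{k,\ell,N\}$, with
\[
m_k=\frac{\kappa}{G_{kk}-g},\qquad m_\ell=\frac{\kappa}{G_{\ell\ell}-g},\qquad m_N=\frac{\kappa}{g},
\]
where $\kappa>0$ normalizes the sum. Let $\hat G$ and $\hat K$ be the $2\times2$ principal submatrices indexed by $\{k,\ell\}$. Write $\hat G=\hat G_s+\hat G_a$ as the sum of its symmetric and antisymmetric parts. The Sherman--Morrison formula gives
\[
\hat K^{-1}=\diag\{1/m_k,1/m_\ell\}+\one\one\tran/m_N=\hat G_s/\kappa.
\]
Since $K(m)$ vanishes outside this block, the nonzero eigenvalues of $GK(m)$ are those of $\hat G\hat K=\kappa(I+\hat G_a\hat G_s^{-1})$. They are nonreal, because $\hat G_s$ is positive definite and $\hat G_a\ne0$.

By continuity, there is a probability vector $m$ with all entries positive for which $GK(m)x=\beta x$, with $x\ne0$ and $\beta$ nonreal. Put $f=(x,0)-((m')\tran x)\one$, which is nonzero. Then
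\[
Lf=\beta^{-1}\diag(m)f.
\]
Indeed, the first $N-1$ rows state that $L_0x=\beta^{-1}K(m)x$, and the entries of both sides sum to zero. Now take $\gamma=\tau\diag(m)^{-1}p$ with $\tau>0$ small. The matrix $\tA_\gamma\tran=I-\tau\diag(m)^{-1}L$ has the nonreal eigenvalue $1-\tau/\beta$, so (d) fails.
\end{proof}

\section{Examples of Directed Policies}\label{sec-ex}

Write an eigenvalue of $\tA$ as $\lambda=1-\varrho e^{\jmath\vartheta}$, with $\varrho>0$ and $|\vartheta|<\pi/2$. The corresponding point of $\cR$ is $\zeta=\lambda/(1-\lambda)$. Substituting it into the parabola of Lemma~\ref{le-conic} gives
\begin{equation}\label{polar}
\cE(\lambda)\le1\iff\sin^2\vartheta\le\varrho\cos\vartheta-\tfrac34\varrho^2,
\end{equation}
and the same holds with strict inequalities. The right-hand side is at most $\frac13\cos^2\vartheta$, so $|\vartheta|\le\pi/6$ is necessary. The same angle arises for the saddle-point flow in \cite{gc}. As a first check, the diverging matrix $A$ of \cite[Example~1]{part1} has eigenvalues $1$, $-\frac12$, and $(1\pm\jmath\sqrt7)/4$, which give $\cE_s=\sqrt2$ for $(I+A)/2$.

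\vspace{2mm}
\noindent\textbf{Example 1 (Well-connected networks).} Let $\tA=(I+A)/2$, and suppose that $\|A\tran f\|_p\le\sigma\|f\|_p$ on $\cS$ for some $\sigma<1$. Then
\begin{equation}\label{sigma}
\cE\le\frac{1+\sigma^2}{\sqrt{2(1-\sigma^2)}}.
\end{equation}
To see this, take $f\in\cS$ such that $y=(I-W)f$ has unit norm, and let $\zeta=\langle y,Wf\rangle_p$. We have $f=Wf+y$, $A\tran f=Wf-y$, and $|\zeta|\le\|Wf\|_p$. The hypothesis therefore gives $|\zeta|^2+1\le2c\re\zeta$, where $c=(1+\sigma^2)/(1-\sigma^2)$. Hence
\[
\frac{|\zeta|}{\re\zeta+\frac12}\le\frac{2c|\zeta|}{|\zeta|^2+1+c}\le\frac{c}{\sqrt{1+c}},
\]
which is \eqref{sigma}. In particular, $\cE<1$ whenever $\sigma<\sigma_0=(\sqrt5-2)^{1/2}$.

The constant $\sigma_0$ is optimal. Let $\sigma_0<\sigma<\frac12$. For every $\omega$ with $|\omega|=\sigma$, there is a positive $3\times3$ circulant stochastic matrix $A$ with eigenvalues $1,\omega,\bar\omega$. Its eigenvector for $\omega$ gives $\zeta=(1+\omega)/(1-\omega)$. As $\omega$ varies, $|\zeta|$ takes every value in $[1,2]$, including $\sqrt{1+c}$. For that choice, all the inequalities above are equalities, and $\cE_s>1$. \qd

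\vspace{2mm}
\noindent\textbf{Example 2 (One-way rings of any size).} Let $N\ge5$, with indices taken modulo $N$. Under $A$, let agent $k$ assign the weights $\frac13$, $\frac49$, and $\frac29$ to agents $k$, $k+1$, and $k-2$, respectively. No link is reciprocated. The policy $\tA=(I+A)/2$ is circulant, and its eigenvalues satisfy
\[
1-\lambda=\tfrac19(3-2\omega-\bar\omega^2)=\tfrac29(1-c)(2+\bar\omega),\qquad \omega^N=1,\quad c=\re\omega.
\]
For $\omega\ne1$, this gives
\[
\sin^2\vartheta=\frac{1-c^2}{5+4c},\qquad \varrho\cos\vartheta=\tfrac29(1-c)(2+c),\qquad \varrho^2=\tfrac4{81}(1-c)^2(5+4c).
\]
The slack in \eqref{polar} is therefore
\[
\varrho\cos\vartheta-\tfrac34\varrho^2-\sin^2\vartheta=\frac{4(1-c)(2+c)(1+2c)^2}{27(5+4c)}\ge0.
\]
Thus $\cE\le1$ for every $N$, and $\cE<1$ unless $3$ divides $N$. Exact diffusion converges on every contractive problem over these rings, although $\sigma\to1$ as $N\to\infty$. \qd

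\vspace{2mm}
\noindent\textbf{Example 3 (Exponential graphs).} Let $N=2^n$. Under $\tA$, let agent $k$ assign equal positive weights to the agents $k+1,k+2,k+4,\dots,k+2^{n-1}$, and any positive weight to itself. This topology is popular in decentralized training \cite{expgraph}. For one eigenvalue, $1-\lambda$ is a positive multiple of
\[
\sum_{m=1}^n\big(1-e^{2\pi\jmath/2^m}\big).
\]
For $n\ge4$, the imaginary part has modulus at least $1+\sin\frac\pi4+\sin\frac\pi8>2.08$. The real part is at most $5-\cos\frac\pi4-\cos\frac\pi8+2\pi^2\sum_{m\ge5}4^{-m}<3.4$. Since $2.08/3.4>\tan\frac\pi6$, we get $\cE_s>1$. By Theorem~\ref{th-spec}(b), each choice of the common self-weight admits a quadratic problem on which all step-sizes fail. \qd

\vspace{2mm}
\noindent\textbf{Example 4 (Eigenvalues do not suffice).} Label $2^n$ agents by bit strings, with $n\ge3$. Under $A$, let agent $(b_1,\dots,b_n)$ average the two agents $(b_2,\dots,b_n,0)$ and $(b_2,\dots,b_n,1)$. This is the de Bruijn network. Since $A^n=2^{-n}\one\one\tran$, all eigenvalues of $\tA=(I+A)/2$ other than $1$ equal $\frac12$, and $\cE_s=\frac23$.

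On the other hand, the vectors $f_m=(-1)^{b_m}$ are orthonormal in $\cS$, with $A\tran f_m=f_{m+1}$ for $m<n$ and $A\tran f_n=0$. On $\cS$ we have $WZ=I+2\sum_{m\ge1}(A\tran)^m$. The unit vector $y=(f_{n-2}-\jmath f_{n-1}-f_n)/\sqrt3$ gives $\zeta=(1+4\jmath)/3$, so $\cE\ge2\sqrt{17}/5>1.6$. Small step-sizes therefore work on each standard problem, and yet exact diffusion diverges on some contractive problem. \qd

\section{Concluding Remarks}

For contractive problems, the eccentricity of the combination policy determines exactly when exact diffusion is guaranteed to converge and when it keeps the centralized rate. The admissible policies include directed networks of every size. Within them, local balance is the property that survives all increases of the self-weights. For standard problems with fixed costs, we have shown that $\cE<1$ gives the full range $\mu_k<2/\delta_k$, and that $\cE_s>1$ can leave no convergent step-size. We have not determined the largest safe step-size for that class when $\cE_s\le1\le\cE$. Among normal policies, this leaves only the borderline case $\cE=1$.

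\appendices
\section{Proof of Lemma~\ref{le-interp}}\label{app}

The hypothesis $\|x_m-d_m\|<\|x_m\|$ is equivalent to $\|d_m\|^2<2d_m\tran x_m$. Hence $\xi_m$ is well defined, and
\[
\|\xi_m\|<1,\qquad \xi_m\tran x_m>0,\qquad 2(\xi_m\tran x_m)\,\xi_m=d_m.
\]
Let $h_0(x)=\max\{0,\xi_1\tran x,\dots,\xi_n\tran x\}$. By \eqref{separate}, $h_0(x)=\xi_m\tran x$ in a neighborhood of $x_m$.

We smooth $h_0$ by the usual regularization of support functions \cite{schneider}. Let $R$ be a random $M\times M$ matrix with a smooth density that depends only on the Frobenius norm and vanishes when this norm exceeds $\epsilon$. Set
\[
h(x)=\mathbb E\,h_0(x+Rx).
\]
This function is nonnegative, convex, and positively homogeneous of degree one. Choose $\epsilon$ so small that $(1+\epsilon)\max_m\|\xi_m\|\le1$; then $h$ is $1$-Lipschitz. Since $\mathbb ER=0$, a further decrease of $\epsilon$ ensures that $h(x)=\xi_m\tran x$ near each $x_m$.

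The vector $Rx$ has the law of $\|x\|$ times the first column of $R$, and that column has a smooth, compactly supported density $\varphi$. Thus, for $x\ne0$,
\[
h(x)=\|x\|^{-M}\int h_0(y)\,\varphi\Big(\frac{y-x}{\|x\|}\Big)\,dy,
\]
which shows that $h$ is smooth away from the origin. Define
\[
F(x)=\frac{1-\rho}{2}\|x\|^2+\rho\,h(x)^2.
\]
The function $h^2$ is convex, so $F$ is $(1-\rho)$-strongly convex. Since $F$ is positively homogeneous of degree two and smooth away from the origin, its Hessian is bounded there and $\nabla F(0)=0$. Hence $\nabla F$ is Lipschitz.

For $x\ne0$ we have $T(x)=\rho\,(x-2h(x)\nabla h(x))$. Euler's relation $x\tran\nabla h(x)=h(x)$ gives
\[
\|T(x)\|^2=\rho^2\Big(\|x\|^2-4h(x)^2\big(1-\|\nabla h(x)\|^2\big)\Big)\le\rho^2\|x\|^2.
\]
Finally, $T(x_m)=\rho(x_m-d_m)=x_m'$, and $T$ is positively homogeneous of degree one. \qd

\end{document}
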